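# How many hyperplanes serve all concave functions of distances in linear separation and approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract** When the cost of an error is a concave function of distance, an optimal hyperplane for separating or approximating $n$ points of $\mathbb R^d$ can be found among the $O(n^d)$ hyperplanes spanned by the data. We ask how many of them must be kept if the cost function, common to all points, is revealed only afterwards and a relative error $\varepsilon$ is accepted. For fixed $d\ge2$ and $1/n\le\varepsilon\le1$, the worst-case answer for approximation is shown to be $\Theta(\varepsilon^{-d}\log^{d-1}(2\varepsilon n))$. For separation it is $n^{\lfloor d/2\rfloor}\varepsilon^{-\lceil d/2\rceil}$, up to a factor polylogarithmic in $n$. The hyperplanes kept serve all norms at once, while the lower bounds hold for each norm separately. The gap between the two problems persists for every constant $\varepsilon>0$.

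**Keywords** Linear separation · Linear approximation · Concave costs · Finite dominating sets

**Mathematics Subject Classification** 90B85 · 52C45 · 68U05

## 1 Cost functions not known in advance

Let $x_1,\dots,x_n$ be data points in $\mathbb R^d$, possibly repeated and not all on one hyperplane. The dimension $d\ge2$ is fixed, and implied constants may depend on it. A vector $z=(u,\beta)\in\mathbb R^{d+1}$ with $u\ne0$ represents the oriented hyperplane $\langle u\,;x\rangle=\beta$. For a norm $\gamma$ with dual $\gamma^\circ$, put

$$\ell_i(z)=\sigma_i(\langle u\,;x_i\rangle-\beta),\qquad \nu(z)=\gamma^\circ(u).$$

In *separation* the data form two classes, with $\sigma_i=-1$ on $A$ and $\sigma_i=1$ on $B$. The error of $x_i$ is its distance to the correct halfspace, $r_i(z)=\ell_i(z)^+/\nu(z)$. In *approximation* all $\sigma_i=1$, and the error is the distance to the hyperplane, $r_i(z)=|\ell_i(z)|/\nu(z)$. In both cases one minimizes

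$$F(z)=\sum_{i=1}^n f(r_i(z)),\tag{1}$$

where $f$ belongs to the set $\mathcal F$ of concave functions $\mathbb R^+\to\mathbb R^+$ with $f(0)=0$. These functions are nondecreasing and subadditive, and satisfy $f(ct)\le cf(t)$ for $c\ge1$.

The step function and the identity give the separation models of Mangasarian (1994) and Mangasarian (1999). Plastria and Carrizosa (2014) proved that, for every $f\in\mathcal F$, some optimal hyperplane passes through $d$ affinely independent data points. We call such hyperplanes *candidates*. In their example, four lines cover ten different costs $t^p$. This raises the question of how many candidates are needed to cover the whole of $\mathcal F$.

Call a finite set $\mathcal H$ of hyperplanes an *$\varepsilon$-list* if

$$\min_{w\in\mathcal H}F(w)\le(1+\varepsilon)\inf_zF(z)\qquad\text{for every }f\in\mathcal F\text{ and every norm }\gamma.\tag{2}$$

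Let $L_{\rm sep}(n,\varepsilon)$ and $L_{\rm app}(n,\varepsilon)$ be the least sizes of an $\varepsilon$-list that can be guaranteed for all data with at most $n$ points. It matters that $f$ is common to all points. With individual costs, any candidate can be made the only approximating hyperplane of cost zero.

Sets of solutions serving a class of objectives are called portfolios by Gupta et al. (2023, 2025). They treat ordered and symmetric norms, monotone one-parameter families, and conic combinations of finitely many objectives, the last with a bound exponential in the number of objectives. The class (1) is of none of these types.

Closer to our problem is sensitivity sampling, see Feldman and Langberg (2011). For two-sided errors and concave costs the total sensitivity is logarithmic in $n$, see Musco et al. (2022) and the related coresets of Tukan et al. (2022). This approach leads to samples of size $\varepsilon^{-2}\log^{O(1)}n$, and hence to about $\varepsilon^{-2d}\log^{O(1)}n$ candidates. For one-sided errors such sensitivity bounds fail, cf. Munteanu et al. (2018). We know of no earlier bound on $L_{\rm sep}$ below $O(n^d)$, nor of earlier lower bounds for either problem.

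Write $h=\lfloor d/2\rfloor$ and $m=\min\{n,1/\varepsilon\}$, with $m=n$ if $\varepsilon=0$. We show that for $n>d$ and $0\le\varepsilon\le1$,

$$\Omega(n^hm^{d-h})\le L_{\rm sep}(n,\varepsilon)\le O(n^hm^{d-h}\log^{3d+2}n),\tag{3}$$

$$L_{\rm app}(n,\varepsilon)=\Theta\big(m^d\log^{d-1}(2n/m)\big).\tag{4}$$

For any fixed $\varepsilon>0$, however large, the lower bounds $\Omega(n^h)$ and $\Omega(\log^{d-1}n)$ remain valid. Thus, at fixed accuracy in the plane, $O(\log n)$ lines always suffice for approximation, whereas separation may need $\Omega(n)$. We do not determine the exact power of the logarithm in (3).

## 2 The rounding property

We say that a linear form *crosses* a set of vectors if it takes both a strictly positive and a strictly negative value there. The first lemma is an averaged version of the quasiconcavity argument of Plastria and Carrizosa (2014). Its advantage is that it applies to each term of (1) separately.

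**Lemma 1** *Let $z=w_1+\dots+w_s$ with $\nu(z)>0$, and let the random vector $W$ equal $w_j$ with probability proportional to $\nu(w_j)$. If a linear form $g$ is nonnegative at all $w_j$, then*

$$\mathbb E\,f\big(g(W)/\nu(W)\big)\le f\big(g(z)/\nu(z)\big).$$

*In particular, $\mathbb E f(r_i(W))\le f(r_i(z))$ whenever $\ell_i$ does not cross $\{w_1,\dots,w_s\}$.*

*Proof* We have $\mathbb E[g(W)/\nu(W)]\le g(z)/\sum_j\nu(w_j)\le g(z)/\nu(z)$. Now use Jensen's inequality and the monotonicity of $f$. For the last claim take $g=\ell_i$, $-\ell_i$ or $0$, as appropriate. □

We call $W$ the *rounding* of $z$ for the given decomposition.

**Corollary 2** *Every $\varepsilon$-list can be replaced by one that consists of candidates and is at most $d+1$ times as large. The set of all candidates is a $0$-list.*

*Proof* Given $z$, impose $\ell_i\ge0$ if $\ell_i(z)>0$, and $\ell_i\le0$ otherwise. This defines a pointed cone containing $z$. So $z$ is a sum of at most $d+1$ vectors on its extreme rays. Each of them annihilates $d$ independent forms $\ell_i$, and is therefore a candidate. The decomposition depends on neither $f$ nor $\gamma$, and Lemma 1 gives $\mathbb EF(W)\le F(z)$. □

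To obtain shorter lists we allow a few forms to cross, and bound what they cost.

## 3 Lists for separation

Two lemmas are needed. The first rests on the shallow cutting lemma of Matoušek (1992), which we use in the following primal form. For $n$ points of $\mathbb R^d$ and $k\ge1$, there are $O((1+n/k)^h)$ subsets of size $O(k)$ such that every set of at most $k$ points cut off by a halfspace lies in one of them.

**Lemma 3** *For $n$ linear forms $g_i$ on $\mathbb R^{d+1}$ and $k\ge1$, there are $O((1+n/k)^h)$ index sets of size $O(k)$, called containers, such that every set $\{i:g_i(w)\ge0\}$ with at most $k$ elements lies in a container.*

*Proof* Suppose that $w_0$ defines such a set, and put its elements in every container. Scale the remaining forms so that $g_i(w_0)=-1$. Write $w=w'+sw_0$, with $w'$ in a fixed $d$-dimensional complement. Then $g_i(w)\ge0$ reads $g_i(w')\ge s$. This is a halfspace condition on the restrictions of the $g_i$, regarded as points of $\mathbb R^d$. □

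The data are in *general position* if no $d+1$ of the points lie on a hyperplane.

**Lemma 4** *If all data of $n$ points in general position have an $\varepsilon$-list of size $N$, then all data of $n$ points have one of size at most $(d+1)N$.*

*Proof* Approach the given data by data in general position, with lists of at most $(d+1)N$ candidates. After normalizing $\|u\|_2=1$ these lists are bounded, so they converge along a subsequence. For fixed $z$, fixed $\gamma$ and continuous $f$, the inequality $\min_{\mathcal H}F\le(1+\varepsilon)F(z)$ passes to the limit. Any $f\in\mathcal F$ is the increasing limit, as $s\to\infty$, of the continuous functions $\min\{f(t),st\}\in\mathcal F$. As the limiting list is finite, the inequality holds for $f$ too. □

The next proof uses one sample for each order of magnitude of the rank of an error. The samples are nets in the sense of Haussler and Welzl (1987). The count in the last step is inspired by Kaplan et al. (2011), who showed that overlaying the envelopes of nested random samples adds little to the worst-case complexity of a single envelope.

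**Theorem 5** *For $n>d$ and $0\le\varepsilon\le1$, one has $L_{\rm sep}(n,\varepsilon)=O(n^hm^{d-h}\log^{3d+2}n)$.*

*Proof* By Lemma 4, assume general position. Put $\eta=\varepsilon/(32d)$. If $\eta n<1$, then $m=\Omega(n)$ and Corollary 2 suffices. Otherwise let $k_*$ be the largest power of two not exceeding $1/\eta$, so that $16d<k_*\le n$. Call the powers of two in $[k_*,n]$ *levels*.

For an index $o$, define $\ell_i^o(z)=\sigma_i\langle u\,;x_i-x_o\rangle$. This is the value of $\ell_i$ after the hyperplane is translated to pass through $x_o$. It depends only on $u$, and

$$|\ell_i^o-\ell_i|=|\ell_o|.\tag{5}$$

*Containers.* A *chain* consists of an index $o$, levels $k_0>k_1>\dots>k_t$ with $0\le t\le d$, and sets $C_0\supset\dots\supset C_t$ obtained from Lemma 3 as follows:

- $C_0$ is a container for the forms $\ell_1,\dots,\ell_n$, with parameter $3k_0$;
- $C_s$ is a container for the forms $(u,\tau)\mapsto\sigma_i\langle u\,;x_i-x_o\rangle-\tau$, $i\in C_{s-1}$, with parameter $3k_s$.

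All these families of containers are fixed once and for all. We say that $C_s$ has level $k_s$; its size is $O(k_s)$. Given the levels, there are $O((n/k_0)^h)$ choices for $C_0$. Given also $o$ and $C_{s-1}$, there are $O((k_{s-1}/k_s)^h)$ choices for $C_s$. In particular there are $n^{O(1)}$ containers in all.

*Samples.* Let $\lambda=c\log n$ with $c$ a large constant. For each level $k$ there are index sets $R_k,S_k$ with the following properties, where $(g_i)$ is any of the families $(\ell_i)$ and $(\ell_i^o)$.

(a) $R_k$ meets every set $\{i:s\le g_i(w)\le s'\}$ having at least $k/2$ elements.

(b) Given at most $d+1$ pairs $(w_j,\tau_j)$, consider the indices $i$ for which the numbers $g_i(w_j)-\tau_j$ include a positive and a negative one. If there are at least $\eta k$ such indices, one of them is in $S_k$.

(c) Each container of level $k$ has $O(\lambda)$ elements in $R_k$ and $O(\lambda/\eta)$ elements in $S_k$.

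Indeed, put each index independently in $R_k$ with probability $\min\{1,\lambda/k\}$, and in $S_k$ with probability $\min\{1,\lambda/(\eta k)\}$. Each set in (a) or (b) is determined by boundedly many sign patterns of $n$ linear forms in $(w,\tau)$. So there are $n^{O(1)}$ requirements. Each fails with probability $e^{-\Omega(\lambda)}$, by Chernoff's bound in case (c), and a union bound applies.

*Decomposition.* Fix $z$ with $u\ne0$. Let $v_1\ge\dots\ge v_n$ be the values $\ell_i(z)$ in order, and let $K$ be the least level such that fewer than $2K$ of them are positive.

If $K>k_*$, then $v_K>0$. By (a), choose $o\in R_K$ with $v_K\le\ell_o(z)\le v_{K/2}$. For each level $k<K$, choose $\pi\in R_k$ such that $\ell_\pi^o(z)$ lies between the $k$-th and the $(k/2)$-th largest of the values $\ell_i^o(z)$. Let $q_k$ be whichever of the forms $\ell_\pi^o$ and $\ell_o$ is larger at $z$. Using (5), we obtain

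$$\ell_o(z)\le q_k(z)\le2v_{k/2},\qquad |\{i:\ell_i^o(z)>q_k(z)\}|<k.\tag{6}$$

If $K=k_*$, everything involving $o$ and the $q_k$ is omitted below.

Define a cone $\Gamma$ by the inequalities $\ell_o\ge0$ and $q_k-\ell_o\ge0$ for $k<K$, together with one inequality for each of the forms

$$u_1,\dots,u_d,\ \beta;\qquad \ell_i\ \ (i\in S_K);\qquad \ell_i^o-q_k\ \ (k<K,\ i\in S_k).$$

That inequality is "$\ge0$" if the form is positive at $z$, and "$\le0$" otherwise. The cone is pointed and contains $z$. Write $z=\sum_jw_j$ with at most $d+1$ vectors on extreme rays of $\Gamma$. None of these choices involves $f$ or $\gamma$.

Let $X$ be the set of $i$ for which $\ell_i$ crosses $\{w_j\}$, and $X_k$ the set of $i$ for which $\ell_i^o-q_k$ does. These sets miss $S_K$ and $S_k$ respectively, so (b) gives

$$|X|<\eta K,\qquad |X_k|<\eta k.\tag{7}$$

*Cost.* Let $W$ be the rounding of $z$. If $K=k_*$, then $X$ is empty and $\mathbb EF(W)\le F(z)$.

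Let $K>k_*$, and let $w$ be one of the $w_j$ with $\nu(w)>0$. Suppose that $i\in X$ and $\ell_i(w)>2q_k(w)$. By (5), $\ell_i^o(w)>q_k(w)$. At some other summand $w'$ we have $\ell_i(w')<0$, hence $\ell_i^o(w')<\ell_o(w')\le q_k(w')$. Thus $i\in X_k$. By (7) there are fewer than $\eta k$ such indices, and none if $k=k_*$.

We may therefore assign to each $i\in X$ the largest level $k<K$ with $\ell_i(w)\le2q_k(w)$. Fewer than $2\eta k$ indices receive level $k$, since they all lie in $X_{2k}$, or in $X$ if $2k=K$. Hence

$$\sum_{i\in X}f(r_i(w))\le\sum_{k<K}2\eta k\,f\!\left(\frac{2q_k(w)}{\nu(w)}\right).$$

Each $q_k$ is nonnegative on $\Gamma$, so Lemma 1 and (6) yield

$$\mathbb E\sum_{i\in X}f(r_i(W))\le32\eta\sum_{k<K}\frac k4\,f\!\left(\frac{v_{k/2}}{\nu(z)}\right)\le32\eta F(z).$$

The last inequality holds because the ranges of ranks $(k/4,k/2]$ are disjoint. Applying Lemma 1 to the indices outside $X$ gives $\mathbb EF(W)\le(1+\varepsilon)F(z)$. So the rays of the $w_j$ with $u\ne0$, collected over all $z$, form an $\varepsilon$-list.

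*Count.* For such a summand $w$, put

$$T=\{i:\ell_i(w)\ge0\},\qquad T_k=\{i:\ell_i^o(w)\ge q_k(w)\}.$$

A form that is positive at $w$ is either positive at $z$ or crosses $\{w_j\}$. By general position, at most $2d$ indices give equality in either definition. Hence (6), (7) and the choice of $K$ imply $|T|\le3K$ and $|T_k|\le3k$. Moreover $o\in T$, and $T_k\subset T$ by (5), since $q_k\ge\ell_o\ge0$ on $\Gamma$.

Up to sign, the ray of $w$ is determined by $d$ independent defining forms of $\Gamma$ that vanish at $w$. Let $k_1>\dots>k_t$, $t\le d$, be the levels $k$ for which $q_k$ occurs in them, and put $k_0=K$.

The sets $T_k$ are upper level sets of the same numbers $\ell_i^o(w)$, so they are totally ordered by inclusion. Thus $U_s=T_{k_s}\cup\dots\cup T_{k_t}$ is one of these sets, and $|U_s|\le3k_s$. Since $T\supset U_1\supset\dots\supset U_t$, there is a chain with $T\subset C_0$ and $U_s\subset C_s$ for all $s$. Its index $o$ lies in $R_K\cap C_0$.

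Given this chain, each of the $d$ forms is one of the following:

- a coordinate, $\ell_o$, or $\ell_i$ with $i\in S_K\cap C_0$;
- $q-\ell_o$ or $\ell_i^o-q$, where $i\in S_{k_s}\cap C_s$, and $q$ is $\ell_o$ or $\ell_\pi^o$ with $\pi\in R_{k_s}\cap C_s$.

By (c), this leaves $O(\lambda^2/\eta)$ possibilities for each form. There are $O(\log^{d+1}n)$ choices for the levels, then $O((n/K)^h)$ for $C_0$, then $O(\lambda)$ for $o$, and then $O((K/k_*)^h)$ for the other containers. The number of rays is therefore

$$O\big((\eta n)^h\eta^{-d}\log^{3d+2}n\big),$$

as claimed. □

## 4 Lists for approximation

Here we use ordinary cuttings, due to Chazelle and Friedman (1990), see also Matoušek (1991). Given hyperplanes in $\mathbb R^e$ with nonnegative weights, and $s\ge1$, space can be divided into $O(s^e)$ possibly unbounded simplices such that the hyperplanes meeting the interior of any one carry at most a fraction $1/s$ of the weight. Applying this to a cross-section of a cone and triangulating the pieces gives the following.

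**Lemma 6** *Given finitely many linear forms with nonnegative weights and $s\ge1$, a simplicial cone of dimension $e+1$ is the union of $O(s^e)$ simplicial cones, each crossed by forms carrying at most a fraction $1/s$ of the total weight.*

The next lemma is a version of the peeling bound on sensitivities of Varadarajan and Xiao (2012).

**Lemma 7** *In the approximation problem the indices can be partitioned into layers $I_1,I_2,\dots$ of size at most $d+1$, such that $f(r_i(z))\le F(z)/t$ for all $i\in I_t$ and all $z,f,\gamma$.*

*Proof* Among the forms not yet used, take as next layer a basis of their span with largest absolute determinant. By Cramer's rule, each of these forms is a combination of the basis with coefficients in $[-1,1]$. For $i\in I_t$ and $s\le t$, subadditivity gives $f(r_i(z))\le\sum_{j\in I_s}f(r_j(z))$. Sum over $s\le t$. □

One cutting with weights $1/t$ would give $d$ logarithmic factors. We save one of them by first translating the hyperplane, which moves it equally far with respect to all points.

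**Theorem 8** *For $n>d$ and $0\le\varepsilon\le1$, one has $L_{\rm app}(n,\varepsilon)=O(m^d\log^{d-1}(2n/m))$.*

*Proof* By Corollary 2, assume $\varepsilon n\ge1$. Put $\eta=\varepsilon/5$ and $\omega_i=\min\{2\eta,1/t\}$ for $i\in I_t$. Then $\bar\omega=\sum_i\omega_i=O(\log(2\varepsilon n))$. An index set $X$ of $\omega$-weight at most $\eta$ contains no index with $\omega_i=2\eta$. Lemma 7 therefore gives, for every hyperplane $w$,

$$\sum_{i\in X}f(r_i(w))\le\eta F(w).\tag{8}$$

Apply Lemma 6 to each orthant of $\mathbb R^{d+1}$, with weights $1/n+\omega_i/\bar\omega$ and $s=2/\eta$. We obtain $O(\eta^{-d})$ *large cones*. Each is crossed by at most $\eta n$ forms, of total $\omega$-weight at most $\eta\bar\omega$.

Apply Lemma 6 again to each facet of each large cone, using only the forms crossing it, with weights $\omega_i$ and $s=\max\{1,\bar\omega\}$. Each resulting *small cone* is crossed by $\omega$-weight at most $\eta$. Let $\mathcal H$ consist of the generators with $u\ne0$ of the small cones. It has the required size.

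Let $z$, with $u\neq0$, lie in a large cone $\Delta$. We claim that some $z'$ on a facet of $\Delta$, with the same $u$, satisfies

$$F(z')\le\frac{1+\eta}{1-\eta}F(z).\tag{9}$$

We may assume that $z$ is interior. Choose $e=(0,\pm1)$ so that $\{\tau:z+\tau e\in\Delta\}$ has endpoints $-a$ and $b$ with $0<a\le b\le\infty$. Here $a$ is finite, because $\Delta$ is pointed. If $b<\infty$, write

$$z=\frac b{a+b}(z-ae)+\frac a{a+b}(z+be).$$

If $b=\infty$, then $e\in\Delta$ and we write $z=(z-ae)+ae$, noting that $\nu(e)=0$. In both cases the rounding $W$ is a positive multiple of a boundary point $z+\tau e$, and $\mathbb E|\tau|\le2a$. By subadditivity and Jensen's inequality, every index satisfies

$$\mathbb Ef(r_i(W))\le f(r_i(z))+2f(a/\nu(z)).$$

By Lemma 1, the last term is needed only for the at most $\eta n$ forms crossing $\Delta$. Every other form has $|\ell_i(z)|\ge a$, since both $z\pm ae$ lie in $\Delta$. Hence $F(z)\ge(1-\eta)nf(a/\nu(z))$, and (9) follows.

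Now $z'$ lies in a small cone. Decompose it along the generators, and let $W'$ be its rounding. Lemma 1 and (8) give $\mathbb EF(W')\le F(z')+\eta\,\mathbb EF(W')$. Consequently

$$\min_{\mathcal H}F\le\frac{1+\eta}{(1-\eta)^2}F(z)\le(1+5\eta)F(z),$$

where we used $\eta\le1/5$. □

## 5 Lower bounds

The examples are built from the *ramps* $\rho_\theta(t)=\min\{t/\theta,1\}$, which are among the costs that Plastria and Carrizosa (2014) suggest exploring.

Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. A nonvertical hyperplane is the graph of an affine function $\phi$, with one of two orientations in the case of separation. Its *vertical cost* is (1) with the distance to the hyperplane replaced by $|y-\phi(x)|$.

**Lemma 9** *Consider data such that, over each of $d$ affinely independent points $p_1,\dots,p_d\in\mathbb R^{d-1}$, there lies a data point (in separation, one of each class). Let $\alpha>1+\varepsilon$, and let $\mathcal R_1,\dots,\mathcal R_S$ be disjoint sets of nonvertical hyperplanes. Suppose that for each $s$ there are a Lipschitz $f_s\in\mathcal F$ and $v_s>0$ such that the vertical cost for $f_s$ is*

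- *at most $v_s$ at some nonvertical hyperplane $H_s$, and*
- *at least $\alpha v_s$ at every nonvertical hyperplane outside $\mathcal R_s$.*

*Then for each norm there are equally many points, in general position, for which at least $S$ hyperplanes are needed to satisfy (2) with that norm alone.*

*Proof* Multiply all last coordinates by $\kappa$, and use the costs

$$t\mapsto f_s\big(\gamma^\circ(0,1)\,t/\kappa\big)+t/\sqrt\kappa .$$

The error of a point for the image of the graph of $\phi$ is its original vertical error multiplied by $\kappa/\gamma^\circ(-\kappa\nabla\phi,1)$. So the image of $H_s$ costs at most $v_s+o(1)$ as $\kappa\to0$.

If a hyperplane costs at most $\alpha v_s$, all its errors are $O(\sqrt\kappa)$. It then passes within $O(\sqrt\kappa)$ of every $(p_k,0)$. Hence it is the image of a graph with $\kappa\nabla\phi=O(\sqrt\kappa)$, and by concavity it costs at least $1-o(1)$ times the vertical cost of that graph, uniformly.

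Thus every hyperplane outside the image of $\mathcal R_s$ costs at least $(\alpha-o(1))v_s$. For small $\kappa$, a list must meet all $S$ images. Since the costs are Lipschitz, a small perturbation of the points changes the objectives uniformly little, so general position can be arranged. □

In both constructions below, $\delta$ tends to zero with all other parameters fixed. We describe finitely many *targets*, each with its own hyperplane, region and cost function.

**Theorem 10** *For $n>d$ and $0\le\varepsilon\le1$, one has $L_{\rm sep}(n,\varepsilon)=\Omega(n^hm^{d-h})$. For every fixed $\varepsilon>0$, one has $L_{\rm sep}(n,\varepsilon)=\Omega(n^h)$, with a constant depending on $\varepsilon$. Both bounds hold for each norm separately.*

*Proof* Take integers $\mu\ge1$ and $N\ge2\mu$, and affinely independent $p_1,\dots,p_d$. Describe $\phi$ by the values $\xi_k=\phi(p_k)$. Call an orientation *standard* if $A$ should lie below the graph and $B$ above it. Put

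$$Z_{k,s}=\delta^{2(k(N+1)+s)}\qquad(1\le k\le d,\ 1\le s\le N+1).$$

In lexicographic order these numbers decrease by successive factors $\delta^2$. Let $M=d(d+1)\mu+1$ and $P=Md(d+1)/2$. The data are as follows.

- *Piles.* For each $k$, $M$ points of $B$ at $(p_k,0)$.
- *Guards.* For each $k$, $P+M$ points of $A$ at $(p_k,Z_{k,N+1})$. Also $P+M$ points of $B$ at $(p_1,1)$.
- *Test points.* For odd $k<d$ and $1\le s\le N$, put $X_s=Z_{k,N+1-s}$, $Y_s=Z_{k+1,s}$ and $y_s=X_sY_s/(X_s+Y_s)$. Place a point of $A$ at height $y_s$ over $(y_s/X_s)p_k+(y_s/Y_s)p_{k+1}$. If $d$ is odd, also place points of $A$ at $(p_d,Z_{d,s})$ for $1\le s\le\mu$.

In the standard orientation, a point of pile $k$ has error $\xi_k^+$. The two kinds of test points have errors

$$y_s\,(1-\xi_k/X_s-\xi_{k+1}/Y_s)^+\qquad\text{and}\qquad Z_{d,s}\,(1-\xi_d/Z_{d,s})^+.\tag{10}$$

A target chooses, for each odd $k<d$, indices $1\le i<j\le N$ with $j-i\le\mu$, and sets $\xi_k^*=X_i$ and $\xi_{k+1}^*=Y_j$. If $d$ is odd, it also sets $\xi_d^*=Z_{d,j}$ for some $j\le\mu$. There are at least $(N\mu/2)^h\mu^{d-2h}$ targets. Put

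$$\theta_k=\xi_k^*/\delta\ \ (k\le d),\qquad \theta_{d+1}=\delta Z_{d,N+1},\qquad f=\sum_{k=1}^{d+1}\rho_{\theta_k}.$$

The region of the target consists of the standard hyperplanes with $\delta\xi_k^*<\xi_k<\theta_k$ for all $k\le d$. These regions are disjoint.

At $\xi^*$ the guards pay nothing. Pile $k$ pays in full under the ramps of index greater than $k$, and $o(1)$ under the others, so the piles pay $P+o(1)$. The misclassified test points are those with $i<s<j$, or with $s<j$ for the second kind. Together they pay some amount $Q\le d(d+1)\mu=M-1$.

We claim that every nonvertical hyperplane outside the region costs at least $P+Q+1-o(1)$.

If its orientation is not standard, one of the two groups of guards over $p_1$ has error at least $1/3$. If it is standard and some $\xi_k\le Z_{k,N+1}/2$, a group of guards has error at least $\theta_{d+1}$. In either case the cost is at least $P+M\ge P+Q+1$.

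In the remaining cases $\xi_k\ge\theta_{k'}$ for all $k'>k$, so the piles pay at least $P$. If some $\xi_k\ge\theta_k$, they pay at least $P+M$.

Finally, suppose that all $\xi_k<\theta_k$. For a test point misclassified at $\xi^*$, each ratio in (10) is then at most $\delta$. These points therefore pay at least $(1-2\delta)Q$. Since we are outside the region, some $\xi_k\le\delta\xi_k^*$. In the family of test points involving $\xi_k$, take $s=i$ if $k$ is the first index of a pair, and $s=j$ otherwise. This point is correctly classified at $\xi^*$, but now its ratios are also at most $\delta$. Its error exceeds $\theta_{d+1}$, so it pays at least $1$. The claim follows.

Take $v=P+Q+1/4=O(\mu)$. For small $\delta$ the target costs at most $v$, and hyperplanes outside its region cost at least $v+1/2$. Hence Lemma 9 applies when $\varepsilon\mu$ is below a small constant. There are $hN+O(\mu)$ points. Choosing $N=\lfloor n/d\rfloor$ and $\mu=\lfloor cm\rfloor$, with $c>0$ small, proves the first bound whenever $cm\ge1$.

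For the second bound take $\mu=1$, so that no test point is misclassified at a target. Let $D$ be a large integer. Give pile $k$ multiplicity $D^k$, give each test point and each group of guards multiplicity $D^{d+1}$, and use $f=\sum_{k\le d+1}D^{-k}\rho_{\theta_k}$. The target costs at most $d/(D-1)+o(1)$.

Outside the region the cost is at least $1$. It is paid by guards if the orientation is not standard, by pile $k$ if $\xi_k\ge\theta_k$, and by the copies of a test point otherwise. Lemma 9 applies once $D$ is large in terms of $\varepsilon$. For large $n$ we can take $N=\Omega(n)$, which gives $\Omega(n^h)$ targets; for bounded $n$ the bound is trivial. With $\varepsilon=1$, this also settles the case $cm<1$ of the first bound. □

**Theorem 11** *For $n>d$ and $0\le\varepsilon\le1$, one has $L_{\rm app}(n,\varepsilon)=\Omega(m^d\log^{d-1}(2n/m))$. For every fixed $\varepsilon>0$, one has $L_{\rm app}(n,\varepsilon)=\Omega(\log^{d-1}n)$, with a constant depending on $\varepsilon$. Both bounds hold for each norm separately.*

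*Proof* Take integers $\mu,N\ge1$, and put $D=24d+1$ and $J=(d-1)N+1$. The data lie on $J$ vertical *columns*. Let $\lambda_j=\delta^{(4\mu+2)j}$. For $j<J$, column $j$ stands over $p_j=\lambda_je_k$, where $e_k$ is the unit vector of $\mathbb R^{d-1}$ with $k\equiv j\pmod{d-1}$. Column $J$ stands over $p_J=0$. For $1\le i\le\mu$ put

$$c_{ji}=4(j\mu+i),\qquad a_i=\delta^{4\mu+2-2i},\qquad b_i=\delta^{2i}.$$

Thus $a_1<\dots<a_\mu<b_\mu<\dots<b_1$, with successive ratios $\delta^{-2}$. *Cluster* $i$ of column $j$ consists of three sites, at heights

$$\lambda_jc_{ji},\qquad\lambda_j(c_{ji}+a_i),\qquad\lambda_j(c_{ji}+b_i).$$

Each site carries $D^j$ points. In all there are at most $4\mu D^J$ points.

A target chooses, for each $k<d$, a column $j_k<J$ on the axis of $e_k$, and sets $j_d=J$. It also chooses a cluster $i_k$ in each of these $d$ columns. There are $N^{d-1}\mu^d$ targets. The function $\phi^*$ of a target interpolates the lowest sites of the chosen clusters. Its region is given by

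$$|\phi(p_{j_k})-\lambda_{j_k}c_{j_ki_k}|\le\lambda_{j_k}\qquad(k=1,\dots,d).\tag{11}$$

In this region $\phi(0)/\lambda_J$ is within $1$ of $c_{Ji_d}$, and for $k<d$ the $k$-th slope of $\phi$ is within $1+o(1)$ of $c_{j_ki_k}$. The $c_{ji}$ are distinct multiples of $4$, so the regions are disjoint. The same estimates show that the errors of $\phi^*$ in column $j$ are $O(\lambda_j)$.

The cost function of the target is

$$f=\sum_{k=1}^dD^{-j_k}\left(\rho_{\lambda_{j_k}a_{i_k}/\delta}+\rho_{\lambda_{j_k}b_{i_k}/\delta}\right).$$

Consider the $k$-th summand, and write $j=j_k$, $i=i_k$. If all points of columns $1,\dots,j$ paid in full under both ramps, they would pay

$$G_k=6\mu\sum_{j'\le j}D^{j'-j}\in[6\mu,7\mu].$$

We measure savings from this amount.

At $\phi^*$, later columns pay $o(1)$. The chosen cluster saves $2-o(1)$ under the first ramp and $3-o(1)$ under the second. So the summand costs at most $G_k-5+o(1)$.

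Now let $\phi$ be arbitrary. Two sites of one column can both save under $\rho_\theta$ only if they are less than $2\theta$ apart. A site that saves under the first ramp also saves under the second. Hence at most one cluster saves in each column $j'\le j$, and the columns $j'<j$ together save at most $6/(D-1)=1/(4d)$.

Suppose that cluster $i'$ saves in column $j$. Under the first ramp at most two of its sites save, and at most one if $i'>i$. Under the second ramp at most three save, and at most two if $i'<i$. So column $j$ saves at most $5$. It saves more than $4$ only if $i'=i$, and this forces the $k$-th inequality of (11).

Put $v=\sum_kG_k-5d+1/4$, so that $0<v\le7d\mu$. For small $\delta$ the target costs at most $v$, while every $\phi$ outside its region costs at least $v+1/2$. Lemma 9 applies whenever $\varepsilon<1/(14d\mu)$. Take $\mu=\lfloor cm\rfloor$ with $c>0$ small. If $\mu\ge1$, the largest $N$ with $4\mu D^J\le n$ is at least $1$ and is $\Omega(\log(2n/m))$. This proves the first bound when $cm\ge1$.

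For the second bound take $\mu=1$, keep only the lowest site of each column, let $D$ be large, and use $f=\sum_kD^{-j_k}\rho_{\lambda_{j_k}}$. The target costs at most $d/(D-1)+o(1)$, whereas violating (11) costs at least $1$. Lemma 9 applies once $D$ is large in terms of $\varepsilon$, and for large $n$ we can take $N=\Omega(\log n)$. As before, this also settles the case $cm<1$. □

This completes the proof of (3) and (4). Taking $\varepsilon=0$ in Theorems 10 and 11 and using Corollary 2, one finds that the candidate set of Plastria and Carrizosa (2014) has the best possible order of size for exact optimization, even when all points share one cost function.

**Corollary 12** *For fixed $d\ge2$, both $L_{\rm sep}(n,0)$ and $L_{\rm app}(n,0)$ are $\Theta(n^d)$.*
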